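# Exponential Backoff with Heterogeneous Sources: Stability and Implicit Admission Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ saturated sources sharing a slotted channel by memoryless exponential backoff, without any decoupling approximation. Source $i$ has its own initial transmission probability $p_i$ and backoff rate $\alpha_i$. We order the sources by decreasing rate and assume $p_i<\alpha_{i-1}$ for $i\ge2$. Admit them in this order for as long as the rate of the next source exceeds the stationary channel occupancy of those already admitted. Unless two rejected sources tie exactly with this occupancy, we prove that the system is positive recurrent if and only if everyone is admitted. Under the same assumptions, the admitted sources almost surely obtain the goodputs they would have without the others, who obtain zero. When the system is positive recurrent and no subsystem has such a tie, we also find the exact exponent of its polynomial convergence to equilibrium.

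## 1 Introduction

Exponential backoff can exclude sources from a channel even though no rule of the protocol rejects anyone. Combes, Mathieu and Bonald [1] call this *implicit admission control*. Their main theorem concerns $N$ identical sources with backoff rate $\alpha$. Write $\psi(n)$ for the stationary probability that the channel is busy with $n$ sources. They show that the system is positive recurrent if $\alpha>\max_{n<N}\psi(n)$, and that it is not if $\alpha<\psi(N-1)$. The theorem does not cover equality, does not say who is admitted, and gives no speed of convergence.

We answer these questions in a larger model, where each source has its own parameters $(p_i,\alpha_i)$. Order the sources so that $\alpha_1\ge\dots\ge\alpha_N$. We assume $p_i<\alpha_{i-1}$ for $i\ge2$, which holds in particular if $p_i<\alpha_i$ for all $i$. We also exclude a double tie, which cannot occur when the rates are distinct.

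Our main result, Theorem 4, gives a necessary and sufficient condition for positive recurrence, boundary included. It also identifies the admitted sources and their almost sure goodputs. Corollary 5 gives closed-form bounds when all $p_i<\alpha_i$. These show that a source with a slightly smaller backoff rate destabilizes any sufficiently large population of identical sources. Theorem 11 gives the exact convergence exponent of a stable system, provided that no subsystem has a double tie.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 derives an exact form of the mean-field goodput equation. Sections 5 and 6 treat pairs of sources and the general case. Section 7 studies the speed of convergence, Section 8 gives examples, and Section 9 concludes.

## 2 Related work

Most analyses follow Bianchi [3] and treat the sources as independent; see also Kumar et al. [4]. Within this approximation, Ramaiyan, Kumar and Altman [5] study unequal parameters. They predict that different initial backoffs produce weighted sharing, whereas different multipliers starve a class in large populations. Power tails of the backoff time are derived under decoupling in [6]. Our results concern the true Markov chain at fixed $N$.

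For that chain, the closest works are [1] and Barletta and Borgonovo [2]. Both assume identical sources. The latter obtain the threshold $p_0<\alpha$ for positive recurrence, for every $N$, where $p_0$ is the common initial probability. We recover this threshold as a special case and do not claim it as new. Our proofs use no result of either paper.

Several ideas are borrowed. Comparing a backoff rate with the occupancy of a smaller system comes from [1]. Potentials built on inverse transmission probabilities are classical [7]. Averaging a weighted drift against the invariant measures of the boundary is the method of persistence theory in ecology [8, 9, 10], and Lemma 6 is a standard tool of that theory.

## 3 Model

### 3.1 Exponential Backoff

Time is slotted and every source always has a packet. The state $X_i(t)\in\mathbb N=\{0,1,\dots\}$ of source $i\in[N]=\{1,\dots,N\}$ counts its collisions since its last success. Given $X(t)=x$, the sources attempt independently, with probabilities
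$$h_i(x)=p_i\alpha_i^{x_i},\qquad p_i,\alpha_i\in(0,1).$$
A source that attempts alone succeeds and returns to state $0$. If several attempt, each of them increases its state by one. Throughout, $N\ge2$ and $\alpha_1\ge\dots\ge\alpha_N$. The collision probability of source $i$ and the probability of a busy slot are
$$q_i=1-\prod_{j\ne i}(1-h_j),\qquad B=1-\prod_j(1-h_j)=q_i+h_i(1-q_i).$$

### 3.2 Markov Chain

We represent an absent source by the absorbing state $\infty$, where $h_i=0$. This extends the chain to the compact space $\mathcal X=(\mathbb N\cup\{\infty\})^N$. Its kernel $P$ maps continuous functions to continuous functions. We write $L=P-I$.

For $S\subset[N]$, the *face* $\mathcal X_S$ consists of the states whose finite coordinates are exactly those in $S$. Each face is absorbing and carries the system formed by the sources of $S$. The closure of $\mathcal X_A$ is $\overline{\mathcal X}_A=\bigcup_{S\subset A}\mathcal X_S$.

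On each face, the zero state has a loop and can be reached from every state. If $|S|\ge2$, the face is irreducible. Indeed, to reach $x$ from zero, let all sources collide $\max_{i\in S}x_i$ times, and insert a success of source $i$ when $x_i$ collisions remain.

### 3.3 Long-Term Behavior

We call $S$ *stable* if $\mathcal X_S$ carries an invariant probability measure. This measure $\pi_S$ is then unique and charges the zero state. The *occupancy* of $S$ is $\psi(S)=\pi_S(B)$. Thus $\psi(\emptyset)=0$ and $\psi(\{i\})=p_i$, and the original chain is positive recurrent exactly when $[N]$ is stable. Every invariant probability measure on $\mathcal X$ is a mixture of the $\pi_S$.

The *goodput* of a source is the long-run fraction of slots in which it succeeds. The positive constants $C,c$ may depend on the model parameters and change between lines.

## 4 An Exact Mean-Field Equation

Define
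$$u_i(x)=\begin{cases}1&x_i=0,\\ p_i^{-1}\alpha_i^{1-x_i}&1\le x_i<\infty,\end{cases}\qquad d_i(x)=\begin{cases}p_i&x_i=0,\\ \alpha_i&1\le x_i\le\infty.\end{cases}$$
Let $g_i=B-d_i$ and $u_S=\max_{i\in S}u_i$. The function $g_i$ is continuous on $\mathcal X$, and $|g_i|\le1$.

We have $h_iu_i=d_i$. A collision sends $u_i$ to $1/h_i\le Cu_i$, and a success sends it to $1$. Hence the one-step increment satisfies
$$\mathbb E_x|\Delta u_i|^s\le h_i^{1-s}\le C_su_i^{s-1},\qquad s\ge1.\tag{1}$$

**Lemma 1.** *We have $Lu_i=g_i$ wherever $x_i<\infty$. If $S$ is stable, then $\pi_S(g_i)=\psi(S)-\alpha_i$ for $i\notin S$, and $\pi_S(g_i)=0$ for $i\in S$. For $i\in S$, writing $z_i=\pi_S(x_i=0)>0$,*
$$\psi(S)=z_ip_i+(1-z_i)\alpha_i,\qquad \pi_S\big(h_i(1-q_i)\big)=p_iz_i.\tag{2}$$

**Proof:** We compute
$$Lu_i=h_i\big(q_i/h_i+1-q_i-u_i\big)=B-d_i.$$
The claim for $i\notin S$ is immediate. For $i\in S$ and $k\ge1$, balancing the flows into and out of $\{x_i=k\}$ gives
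$$\alpha_i\,\pi_S(x_i=k)=\pi_S\big(q_i\mathbf 1\{x_i=k-1\}\big).\tag{3}$$
Summing over $k$ gives $\alpha_i(1-z_i)=\pi_S(q_i)$. The balance at $\{x_i=0\}$ gives the second identity in (2). Adding these two equalities gives the first identity, which says that $\pi_S(g_i)=0$. ∎

In particular, the stationary goodput is $p_i(1-\pi_S(q_i)/\alpha_i)$. This is the mean-field formula of [1, Section 4.3], and it becomes exact once the true mean collision probability is inserted.

## 5 Long-Term Behavior: Pairs of Sources

One pair of sources can rule out stability, whatever the parameters of the others.

**Theorem 2.** *If $\min(p_i,\alpha_i)\ge\alpha_j$ for some $i\ne j$, then $X(t)$ is not positive recurrent.*

All our instability proofs use the following test, where $Z^+=\max(Z,0)$.

**Lemma 3.** *Let $|A|\ge2$ and $j\in A$. Suppose that a function $Z\le Cu_j$ on $\mathcal X_A$ takes both positive and nonpositive values, and that $PZ^+\ge Z$ on $\{Z>0\}$. Then $A$ is not stable.*

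**Proof:** We have $LZ^+\ge0$ everywhere. By irreducibility, some state $x^*$ with $Z(x^*)\le0$ leads to $\{Z>0\}$ in one step, so $LZ^+(x^*)>0$. If $A$ were stable, then
$$\mathbb E_0Z^+(X(t))\ge LZ^+(x^*)\sum_{s<t}P^s(0,x^*)$$
would grow at least linearly. But Lemma 1 would give $\mathbb E_0u_j(X(t))=1+\sum_{s<t}P^sg_j(0)=o(t)$. ∎

**Proof of Theorem 2:** Take $Z=u_j-u_i$. Where $Z>0$ we have $x_j\ge1$, so $LZ=d_i-\alpha_j\ge0$. Apply Lemma 3. ∎

## 6 Long-Term Behavior: General Case

### 6.1 Stability Region

From now on we assume
$$p_i<\alpha_{i-1}\qquad\text{for }2\le i\le N.\tag{H}$$
If (H) fails at an index $i<N$, or if it fails at $N$ and $\alpha_{N-1}=\alpha_N$, then Theorem 2 already proves instability. As far as stability is concerned, (H) therefore leaves out only the case $p_N\ge\alpha_{N-1}>\alpha_N$.

**Admission rule.** Given $A\subset[N]$, start from $S=\emptyset$ and examine the elements $j$ of $A$ in increasing order. If $\psi(S)<\alpha_j$, add $j$ to $S$. Otherwise stop. The final set is denoted by $a(A)$.

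We call $A$ *regular* if at most one $j\in A\setminus a(A)$ satisfies $\alpha_j=\psi(a(A))$. If the rates are pairwise distinct, every set is regular.

**Theorem 4.** *Assume (H). Every set $S$ met by the admission rule is stable, so the rule is well defined. Write $a([N])=[K]$ and $\psi=\psi([K])$.*

1. *If $K=N$, then $X(t)$ is positive recurrent.*
2. *If $K<N$ and $[N]$ is regular, then $X(t)$ is not positive recurrent.*
3. *If $[N]$ is regular, then from every initial state in $\mathbb N^N$, almost surely, the empirical distribution of $X$ converges weakly on $\mathcal X$ to $\pi_{[K]}$. The fraction of busy slots tends to $\psi$. Each source $i>K$ has goodput zero. Each source $i\le K$ has goodput $R_i=p_i\pi_{[K]}(x_i=0)>0$, and*
$$R_i=\frac{p_i(\alpha_i-\psi)}{\alpha_i-p_i}\qquad\text{if }p_i\ne\alpha_i.$$

Under these assumptions, stability is thus equivalent to the strict inequalities $\psi([k])<\alpha_{k+1}$ for $1\le k<N$, checked in order. Equality is unstable.

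If all rates equal $\alpha$, then (2) and Theorems 2 and 4 show that the chain is positive recurrent exactly when $\max_ip_i<\alpha$. The goodputs are then proportional to $p_i/(\alpha-p_i)$. For equal $p_i$, this gives the stability criteria of [1] and [2].

As in [1], we have no closed form for the occupancies in general. The following bounds involve only the parameters.

**Corollary 5.** *Assume $p_i<\alpha_i$ for all $i$. Let*
$$\varepsilon_i=\frac{\alpha_i-\alpha_N}{\alpha_i-p_i},\qquad b_i=\frac1{\alpha_i},\qquad \varphi_i(z)=z\log_{b_i}\Big(1+\frac{b_i-1}{z}\Big),\qquad\varphi_i(0)=0.$$
*The chain is positive recurrent if $\sum_ip_i\varphi_i(\varepsilon_i)<\alpha_N$. It is not positive recurrent if $\sum_ip_i\varepsilon_i\ge\alpha_N$.*

### 6.2 Proof: Positive Recurrence

<u>Step 1: Averaging.</u> We first turn inequalities on stationary means into pointwise ones.

**Lemma 6.** *Let $F$ be a closed union of faces. Let $f$ be continuous on $\mathcal X$, with $\pi_S(f)<0$ for every stable $S$ such that $\mathcal X_S\subset F$. Then there are a continuous function $w$ and $\delta>0$ such that $f+Lw\le-\delta$ on a neighborhood of $F$.*

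**Proof:** For every integer $T\ge1$,
$$\frac1T\sum_{t<T}P^tf=f+Lw_T,\qquad w_T=\sum_{t<T}\Big(1-\frac{t+1}T\Big)P^tf.$$
Suppose that for every $T$ the left side is nonnegative at some $x_T\in F$. A weak limit point $\mu$ of $T^{-1}\sum_{t<T}P^t(x_T,\cdot)$ is then invariant, is carried by $F$, and has $\mu(f)\ge0$. This is impossible, since $\mu$ is a mixture of the given $\pi_S$. So $f+Lw_T<0$ on $F$ for some $T$, and we conclude by compactness and continuity. ∎

<u>Step 2: Weights.</u> Call $S$ *admissible* if, for each $i\in S$, the set $S\cap[i-1]$ is stable and has occupancy less than $\alpha_i$. By (2) applied to source $j$, and by (H),
$$\psi(S')<\alpha_i\quad\text{whenever $S'$ is stable and contains some }j>i.\tag{4}$$

Let $S$ be a nonempty admissible initial segment of a set $A$. Consider a stable $S'\subset A$ that does not contain $S$, and let $i=\min(S\setminus S')$. Either $S'=S\cap[i-1]$, or $S'$ contains some $j>i$. In both cases $\pi_{S'}(g_i)=\psi(S')-\alpha_i<0$. Moreover, $\pi_{S'}(g_l)=0$ for all $l\in S$ with $l<i$.

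Take $c_l=\vartheta^l$ with $\vartheta>0$ small enough, and put $G=\sum_{l\in S}c_lg_l$. There are finitely many sets $S'$, so for all stable $S'\subset A$,
$$\pi_{S'}(G)<0\ \text{ if }S\not\subset S',\qquad\pi_{S'}(G)=0\ \text{ if }S\subset S'.\tag{5}$$

<u>Step 3: Drift.</u> Let $D=\{x\in\overline{\mathcal X}_A:\ x_i<\infty\text{ for all }i\in S\}$.

**Lemma 7.** *For $S$ and $A$ as in Step 2, there are a function $V$ on $D$ and constants $M_0\ge1$ and $\eta\in(0,1]$ such that $u_S\le V\le Cu_S$ and*
$$LV\le-1\ \text{ on }\{u_S>M_0\},\qquad LV^{1+\eta}\le-\tfrac12V^\eta+C\ \text{ on }D.\tag{6}$$

**Proof:** By (5), Lemma 6 applies to $G$ and $F=\overline{\mathcal X}_A\setminus D$. By compactness, the resulting neighborhood contains $D\cap\{u_S>M_0\}$ for large $M_0$. Set
$$V=\lambda\Big(\sum_{i\in S}c_iu_i+w+\|w\|_\infty\Big).$$
Then $LV=\lambda(G+Lw)$ is bounded. For large $\lambda$, the bounds on $V$ and the first inequality in (6) hold.

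By (1), $\mathbb E_x(\Delta V)^2\le CV$. For $y\ge0$, concavity of $y^\eta$ gives
$$y^{1+\eta}\le y\big(1+\eta(y-1)\big)=1+(1+\eta)(y-1)+\eta(y-1)^2.$$
Taking $y=V(X(1))/V(x)$, we obtain $LV^{1+\eta}\le V^\eta\big((1+\eta)LV+C\eta\big)$. Choose $\eta$ with $C\eta\le1/2$. ∎

<u>Step 4: Conclusion.</u> Take $A=S$. The set $\{u_S\le M_0\}$ is then finite, so Foster's criterion shows that every admissible set is stable. It also shows that the hitting time $\tau_0$ of the zero state satisfies
$$\mathbb E_x\tau_0\le Cu_S(x),\qquad x\in\mathcal X_S.\tag{7}$$
By induction, each set met by the admission rule is admissible, hence stable. This proves the first assertion of Theorem 4 and item 1.

### 6.3 Proof: Null Recurrence or Transience

<u>Step 1: One rejected source.</u> On the boundary the averaged drift vanishes, so Lemma 6 gives no information. We use an exact solution of the Poisson equation instead.

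**Lemma 8.** *If $S$ is admissible, $j\notin S$ and $\psi(S)\ge\alpha_j$, then $S\cup\{j\}$ is not stable.*

**Proof:** Take $V$ and $\eta$ from Lemma 7 with $A=S$. On $\mathcal X_S$, define
$$W(x)=\mathbb E_x\sum_{t<\tau_0}\big(B(X(t))-\psi(S)\big).$$
By (7), $|W|\le CV$. Also $LW=\psi(S)-B$. This follows from the Markov property away from zero, and from the cycle formula for $\pi_S$ at zero.

Write a state of $S\cup\{j\}$ as $(x,k)$, where $x\in\mathcal X_S$ and $k$ is the state of $j$. For $k\ge1$, abbreviate
$$\alpha=\alpha_j,\quad u=u_j,\quad h=h_j=\alpha/u,\quad q=B(x),\quad \kappa=\eta/2,\quad \rho=V(x)/u.$$
The constants $\Gamma$ and $k_0\ge1$ will be chosen in that order, and $C$ will depend on neither. Set $Z=0$ for $k<k_0$, and otherwise
$$Z(x,k)=u-u^{1-\kappa}+(1-h^\kappa)W(x)-\Gamma V(x)^{1+\eta}u^{-\eta}.$$
For $k\ge k_0$ we have $Z\le u(1+C\rho-\Gamma\rho^{1+\eta})$. If $\Gamma\ge1+C$, then $Z>0$ forces
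$$\rho<1,\qquad\Gamma\rho^{1+\eta}\le1+C.\tag{8}$$
Thus $Z\le(1+C)u_j$ everywhere. Moreover $Z>0$ for fixed $x$ and large $k$.

Fix a state with $Z>0$. There are three cases.

- Source $j$ is silent, with probability $1-h$. Then $x$ moves as in the system $S$.
- Source $j$ collides, with probability $hq$. Then $u$ becomes $1/h$ and $V$ grows by at most a constant factor. The new value of $Z$ is at least $(1-h^\kappa)/h-Cu(\rho+\Gamma\rho^{1+\eta})$.
- Source $j$ succeeds. Here we use only $Z^+\ge0$.

With (6), these cases give
$$\begin{aligned}PZ^+-Z\ge{}&(1-h)\Big[(1-h^\kappa)(\psi(S)-q)+\tfrac\Gamma2\rho^\eta-C\Gamma u^{-\eta}\Big]\\&+q(1-h^\kappa)-C(\rho+\Gamma\rho^{1+\eta})-hZ.\end{aligned}$$
Now $hZ\le\alpha(1-u^{-\kappa})+C\rho$, while $\psi(S)\ge\alpha$ and $\rho\le\rho^\eta$. The terms in $q$ cancel up to an error of at most $h$. If $h\le1/2$, we obtain
$$PZ^+-Z\ge\Big[\alpha(1-\alpha^\kappa)u^{-\kappa}-h-C\Gamma u^{-\eta}\Big]+\rho^\eta\Big[\tfrac\Gamma4-C-C\Gamma\rho\Big].$$
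By (8), the second bracket is nonnegative when $\Gamma$ is large. Since $\kappa<\eta\le1$, the first is then nonnegative when $k_0$ is large. Lemma 3 applies. ∎

<u>Step 2: Several rejected sources.</u> Taking $A=[N]$ in the next lemma proves item 2 of Theorem 4.

**Lemma 9.** *If $A$ is nonempty and regular, then no stable subset of $A$ strictly contains $S=a(A)$.*

**Proof:** Suppose that $A'$ is a minimal such subset, and let $j=\max A'$. Every $l\in A'\setminus S$ satisfies $\alpha_j\le\alpha_l\le\psi(S)$. By Lemma 8 there are at least two such $l$. Regularity therefore gives $\alpha_j<\psi(S)$.

By minimality, a stable subset of $A'\setminus\{j\}$ either equals $S$ or does not contain $S$. By (5), for large $\lambda$ the function $f=\lambda G-g_j$ has negative stationary mean on all these subsets. Lemma 6, with $F=\overline{\mathcal X}_{A'\setminus\{j\}}$, gives $w$ and $M\ge1$ such that $f+Lw\le0$ on $\mathcal X_{A'}\cap\{u_j>M\}$. Put
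$$Z=u_j-\lambda\sum_{i\in S}c_iu_i-w-\|w\|_\infty-M.$$
This function takes both signs and satisfies $Z\le u_j-M$. On $\{Z>0\}$ we thus have $LZ=-(f+Lw)\ge0$. Lemma 3 contradicts the stability of $A'$. ∎

### 6.4 Proof: Implicit Admission Control

**Lemma 10.** *Let $A$ be nonempty and regular, let $S=a(A)$, and let $f$ be continuous on $\mathcal X$. For every $\epsilon>0$ there is $C_\epsilon$ such that, for all $x\in D$ and all $T$,*
$$\Big|\mathbb E_x\sum_{t<T}\big(f(X(t))-\pi_S(f)\big)\Big|\le\epsilon T+C_\epsilon u_S(x).\tag{9}$$
*Moreover, $T^{-1}\sum_{t<T}f(X(t))\to\pi_S(f)$ almost surely from every $x\in D$.*

**Proof:** Fix a sign. By (5) and Lemma 9, for large $\lambda$ the function $\pm(f-\pi_S(f))-\epsilon+\lambda G$ has negative stationary mean on every stable subset of $A$. Lemma 6, with $F=\overline{\mathcal X}_A$, gives on $D$
$$\pm(f-\pi_S(f))\le\epsilon-LU,\qquad U=\lambda\sum_{i\in S}c_iu_i+w+\|w\|_\infty\ge0.$$
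Let $\mathcal M_T=U(X(T))-U(x)-\sum_{t<T}LU(X(t))$, which is a martingale. Summing over time,
$$\pm\sum_{t<T}\big(f(X(t))-\pi_S(f)\big)\le\epsilon T+U(x)+\mathcal M_T.$$
Taking expectations proves (9).

By (1), $\mathbb E|\mathcal M_{t+1}-\mathcal M_t|^{1+\eta}\le C_\epsilon\mathbb EV(X(t))^\eta$. By (6), $\sum_{t<T}\mathbb EV(X(t))^\eta=O(T)$. Hence
$$\sum_{t\ge1}t^{-1-\eta}\,\mathbb E|\mathcal M_t-\mathcal M_{t-1}|^{1+\eta}<\infty.$$
For an exponent in $[1,2]$, this condition implies $\mathcal M_T/T\to0$ almost surely, by Chow's strong law [11, Theorem 2.18]. Let $\epsilon\to0$ along a sequence. ∎

Take $A=[N]$ and a countable dense family of functions $f$. This gives the weak convergence in item 3. The indicators of a busy slot and of a success of $i$ differ from $B$ and $h_i(1-q_i)$ by bounded martingale differences. Their time averages therefore converge, and (2) identifies the limits. Theorem 4 is proved. ∎

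### 6.5 Proof: Closed-Form Bounds

We prove Corollary 5, whose hypothesis implies (H). If $[N]$ is stable, then (2) gives $\psi([N])<\alpha_N$ and $z_i>\varepsilon_i$. The total goodput is at most the occupancy, so $\sum_ip_i\varepsilon_i<\alpha_N$.

For the other bound, suppose that $K<N$ and work under $\pi=\pi_{[K]}$. Since $\psi([K])\ge\alpha_N$, we have $z_i\le\varepsilon_i$ for $i\le K$. Fix such an $i$ and put
$$m_k=\alpha_i^k\,\pi(x_i=k)/z_i,\qquad y_k=\sum_{l<k}m_l.$$
By (3), $m_k\le1$, so $y_k\le k$. Convexity gives
$$b_i^{y_{k+1}}-b_i^{y_k}\le b_i^k(b_i-1)m_k=(b_i-1)\,\pi(x_i=k)/z_i.$$
Summing over $k$ yields $\pi(h_i)=p_iz_iy_\infty\le p_i\varphi_i(z_i)$. Each $\varphi_i$ is increasing, so
$$\alpha_N\le\psi([K])\le\sum_{i\le K}\pi(h_i)\le\sum_ip_i\varphi_i(\varepsilon_i).$$
The first condition of the corollary therefore forces $K=N$. ∎

## 7 Speed of Convergence

### 7.1 The Exponent

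Let $\tau$ be the return time to the zero state, and write $J^c=[N]\setminus J$.

**Theorem 11.** *Assume (H), that every subset of $[N]$ is regular, and that $X(t)$ is positive recurrent with stationary law $\pi$. Define*
$$\gamma=\min_{\emptyset\ne J\subsetneq[N]}\ \sum_{j\in J}\frac{\ln\psi(a(J^c))}{\ln\alpha_j}.$$
*Then $1<\gamma<\infty$ and, as $t\to\infty$,*
$$\mathbb P_0(\tau>t)=t^{-\gamma+o(1)},\qquad\|P^t(0,\cdot)-\pi\|_{\rm TV}=t^{1-\gamma+o(1)}.$$

Each term of the minimum is the cost of keeping the sources of $J$ dormant together. Meanwhile the channel is held by the sources that the admission rule selects among the others.

By Theorem 4, $[N]$ is admissible. To see that $\gamma>1$, let $j=\min J$. The set $a(J^c)$ either equals $[j-1]$ or contains an index larger than $j$. By admissibility or (4), its occupancy is less than $\alpha_j$.

Below, $u=(u_1,\dots,u_N)$ and $\|\cdot\|$ is the maximum norm.

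### 7.2 Proof: Dormant Sources

<u>Step 1: Growth bound.</u> Let $u^*_t=\max_{s\le t}\|u(X(s))\|$ and $r>1$. The conditional mean increment of $(u_t^*)^r$ is at most $\sum_ih_i^{1-r}\le C_r(u_t^*)^{r-1}$. For a bounded stopping time $\sigma$, this gives
$$\mathbb E_x(u^*_\sigma)^r\le\|u(x)\|^r+C_r\mathbb E_x\big[\sigma(u^*_\sigma)^{r-1}\big].$$
By Young's inequality,
$$\mathbb E_x(u^*_\sigma)^r\le C_r\big(\|u(x)\|^r+\mathbb E_x\sigma^r\big).\tag{10}$$

<u>Step 2: Limit model.</u> Fix a nonempty $J\subset[N]$, and let $S=a(J^c)$ and $\psi=\psi(S)$. If $J=[N]$, then $S=\emptyset$ and we set $u_S=0$.

In the *limit model*, the sources $j\in J$ evolve independently in continuous time. A source with value $y_j$ attempts after an exponential time of rate $\alpha_j/y_j$. With probability $\psi$ it collides and its value becomes $y_j/\alpha_j$. Otherwise it succeeds.

**Lemma 12.** *Let $M_n\to\infty$, and start the chain from states $x^n\in\mathbb N^N$ such that $u_j(x^n)/M_n\to y_j\in(0,\infty)$ for $j\in J$ and $u_S(x^n)/M_n\to0$. Consider the attempts of $J$ up to its first success. Their times divided by $M_n$, their sources and their outcomes converge jointly in law to those of the limit model. Just after each of these attempts, $u_S/M_n\to0$ in probability.*

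**Proof:** The first slot $\theta$ with an attempt of $J$ is geometric, with parameter $\beta\sim M_n^{-1}\sum_{j\in J}\alpha_j/y_j$. With probability tending to one, only one source of $J$ attempts in that slot. Its identity is independent of $\theta$, with limiting probabilities proportional to $\alpha_j/y_j$. This settles the case $J=[N]$.

Otherwise, up to time $\theta$ the other sources follow an independent chain $\tilde X$ from which $J$ is absent. For $s\ge0$, put $z=(1-\beta)e^{-s/M_n}$. Summation by parts and (9), with $A=J^c$, give
$$\Big|\mathbb E\big[e^{-s\theta/M_n}(B(\tilde X(\theta))-\psi)\big]\Big|\le\beta(1-z)\sum_{t\ge0}z^t\big(\epsilon(t+1)+C_\epsilon u_S(x^n)\big)\le\epsilon+o(1).$$
Since $\epsilon$ is arbitrary, the attempt collides with limiting probability $\psi$, independently of its time and source.

For $i\in S$, Lemma 1 and (9) applied to $g_i$ give
$$\mathbb Eu_i(\tilde X(\theta))\le\epsilon/\beta+C_\epsilon u_S(x^n).$$
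This expectation is thus $o(M_n)$, and one more slot multiplies $u_i$ by at most $C$. After a collision, the hypotheses of the lemma therefore hold again, in probability. We iterate using the strong Markov property. In the limit model, the number of attempts up to the first success is geometric, hence finite. ∎

<u>Step 3: Moments.</u> Suppose $\psi>0$ and let $\gamma_j=\ln\psi/\ln\alpha_j$. In the limit model, source $j$ succeeds at time
$$\zeta_j=y_j\sum_{k=0}^{\nu}\alpha_j^{-k-1}\mathcal E_k,$$
where $\mathbb P(\nu\ge k)=\psi^k$ and the $\mathcal E_k$ are unit exponentials, all independent. Thus $\mathbb E\zeta_j^s\le C_sy_j^s$ for $0<s<\gamma_j$. Markov's inequality and independence show that $\zeta=\min_{j\in J}\zeta_j$ satisfies
$$\mathbb E\zeta^r\le C_r\max_{j\in J}y_j^r,\qquad0<r<\gamma.\tag{11}$$
This bound is immediate when $\psi=0$.

### 7.3 Proof: Upper Bounds

<u>Step 1: Successive phases.</u> Fix $1<r<\gamma$. We claim that there is $C$ with the following property. Whenever $M_n\to\infty$ and $u(x^n)/M_n\to y\in[0,\infty)^N$, for every $\ell>0$,
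$$\limsup_n\mathbb E_{x^n}\big[(\tau_0/M_n)^r\wedge\ell\big]\le C\|y\|^r.\tag{12}$$
We use induction on the binary word $\omega(y)=(\mathbf 1\{y_i>0\})_{i\le N}$, in lexicographic order. If $y=0$, the claim follows from (7).

If $y\ne0$, start from $S=J=\emptyset$ and examine $j=1,2,\dots,N$. Stop if $\psi(S)\ge\alpha_j$. Otherwise add $j$ to $S$ if $y_j=0$, and to $J$ if $y_j>0$. By construction $S=a(J^c)$. Since $[N]$ is admissible, $J$ contains the first index with $y_j>0$. So Lemma 12 applies.

Let $\sigma$ be the time just after the first success of $J$, and let $Y^n=u(X(\sigma))/M_n$. Then $\sigma/M_n$ converges in law to $\zeta$. Apply (10) at $\sigma\wedge\lceil TM_n\rceil$, and use (11). We obtain
$$\limsup_n\mathbb E\big[\|Y^n\|^r;\ \sigma\le TM_n\big]\le C\|y\|^r,$$
with $C$ independent of $T$. Hence $(Y^n)$ is tight, and each of its limits $Y$ satisfies $\mathbb E\|Y\|^r\le C\|y\|^r$.

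If $j$ is the successful source, then $Y_j=0<y_j$. Every $i<j$ belongs either to $S$, in which case $Y_i=0$, or to $J$, in which case $y_i>0$. Thus $\omega(Y)<\omega(y)$ almost surely.

Pass to a subsequence that attains the limsup in (12) and along which $Y^n$ converges in law. By Skorokhod's representation, we may assume almost sure convergence. The strong Markov property, the induction hypothesis and the reverse Fatou lemma then bound that limsup by
$$2^r\big(\mathbb E\zeta^r+C\,\mathbb E\|Y\|^r\big)\le C'\|y\|^r.$$
There are finitely many words, so (12) follows.

<u>Step 2: Contraction.</u> Taking $M_n=\|u(x^n)\|$ and $\ell=T^r$ in (12) gives
$$\limsup_{\|u(x)\|\to\infty}\mathbb P_x\big(\tau_0>T\|u(x)\|\big)\le CT^{-r}.$$
Fix $1<s<r$, and choose $m>1$ with $r(1-1/m)>s$. For $T\ge1$, let $n(x)=\lceil T\|u(x)\|\rceil$. By Hölder's inequality and (10), outside a finite set $\Lambda\ni0$ depending on $T$,
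$$\mathbb E_x\big[\|u(X(n(x)))\|^s;\ \tau_0>n(x)\big]\le CT^{s-r(1-1/m)}\|u(x)\|^s.$$
Fix $T$ so that the right side is at most $2^{-s}\|u(x)\|^s$.

Run the chain in consecutive blocks of lengths $n(\cdot)$ until it has visited $\Lambda$, and give later blocks length zero. Block number $k\ge0$ has length at most $(T+1)2^{-k}\|u(x)\|$ in $L^s$. So the hitting time of $\Lambda$ is in $L^s$ from every state. An excursion from $0$ consists of excursions from the finite set $\Lambda$, and their number has a geometric tail. Hence $\mathbb E_0\tau^s<\infty$ for every $s<\gamma$.

This proves the upper bound on $\mathbb P_0(\tau>t)$. For an irreducible aperiodic chain, $\mathbb E_0\tau^s<\infty$ with $s>1$ implies $\|P^t(0,\cdot)-\pi\|_{\rm TV}=o(t^{1-s})$ [12]. The second upper bound follows.

### 7.4 Proof: Lower Bounds

<u>Step 1: One change of scale.</u> Let $J$ attain the minimum defining $\gamma$. Put $S=a(J^c)$ and take $M_0$ from Lemma 7 with $A=J^c$. Define
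$$\Lambda_M=\{x\in\mathbb N^N:\ u_S\le M_0,\ \ M\le u_j<M/\alpha_j\text{ for all }j\in J\}.$$
We claim that there is $c>0$ such that, for each $T\ge2$, all sufficiently large $M$, and all $x\in\Lambda_M$,
$$\mathbb P_x(\text{reach $\Lambda_{TM}$ before any success of $J$})\ge cT^{-\gamma}.\tag{13}$$

Consider any sequence $x^n\in\Lambda_{M_n}$ with $M_n\to\infty$. Along a subsequence, $u_j(x^n)/M_n$ converges for each $j\in J$. We may also assume that the number $k_j$ of collisions that brings $u_j$ into $[TM_n,TM_n/\alpha_j)$ does not depend on $n$.

In the limit model, the first $k_j$ attempts of $j$ all collide with probability $\psi^{k_j}\ge\psi T^{-\gamma_j}$. Their total duration has mean at most $C_0T$, with $C_0$ independent of $T$. The next waiting time is exponential with mean at least $T$. So, with probability at least $\frac12e^{-2C_0}\psi T^{-\gamma_j}$, source $j$ has made exactly these $k_j$ attempts by time $2C_0T$.

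By independence, with probability at least $2cT^{-\gamma}$, the first $\sum_jk_j$ attempts of $J$ are collisions and $k_j$ of them belong to $j$. Lemma 12 transfers this event to the chain, with $u_S=o(M_n)$ in probability afterwards. By (6), the chain without $J$ then reaches $\{u_S\le M_0\}$ in time $o(M_n)$ in probability. With probability tending to one, this happens before the next attempt of $J$. This proves (13).

<u>Step 2: Iteration.</u> Given $\epsilon>0$, choose $T$ with $c\ge T^{-\epsilon}$, and fix $M$ large. An excursion from $0$ reaches $\Lambda_M$ with positive probability. Fix $j\in J$. Iterating (13) shows that, for large $t$, the excursion reaches $\{u_j\ge t\}$ with probability at least $c_\epsilon t^{-\gamma-\epsilon}$.

From there, $j$ stays silent for $t$ slots with probability at least $(1-\alpha_j/t)^t\ge1-\alpha_j$. With the cycle formula for $\pi$, we get
$$\mathbb P_0(\tau>t)\ge c_\epsilon t^{-\gamma-\epsilon},\qquad\pi(u_j\ge t)\ge c_\epsilon t^{1-\gamma-\epsilon}.$$
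By (10), $\mathbb P_0(u_j(X(t))\ge t^{1+\epsilon})$ decays faster than any power of $t$. Comparing $P^t(0,\cdot)$ and $\pi$ on $\{u_j\ge t^{1+\epsilon}\}$, and letting $\epsilon\to0$, completes the proof of Theorem 11. ∎

## 8 Numerical Examples

We evaluate the bounds at the values $p_0=2/17$ and $\alpha=1/2$ used in [1].

**A small mismatch.** Take $n$ such sources, and add one with the same initial probability and rate $0.49$. For $i\le n$ we have $p_i\varepsilon_i=1/325$ and $p_i\varphi_i(\varepsilon_i)<0.0163$. By Corollary 5, the system is stable for $n\le30$ and unstable for $n\ge160$. In the latter case, Theorem 4 shows that the added source almost surely has goodput zero. With rate $1/2$ it would be admitted for every $n$.

**Slow convergence.** For identical sources with $p_0<\alpha$, every subset is stable and regular. The total goodput is at most the occupancy, so (2) gives $\alpha/\psi(n)\le1+(\alpha-p_0)/(np_0)$. Taking $J=\{N\}$ in Theorem 11,
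$$\gamma-1\le\log_{1/\alpha}\Big(1+\frac{\alpha-p_0}{(N-1)p_0}\Big).$$
For $N=1024$, the distance to equilibrium therefore eventually exceeds $t^{-0.0046}$. This gives a rigorous asymptotic form of the slow convergence conjectured in [1, Section 7.2].

## 9 Conclusion

Under (H), and barring a double tie, exponential backoff admits sources by decreasing backoff rate until the occupancy reaches the rate of the next source. This rule decides positive recurrence and the long-run goodputs. When the system is stable and all its subsystems are regular, it also gives the convergence exponent.

We have not settled stability in general when $p_N\ge\alpha_{N-1}>\alpha_N$, or when $\psi([K])=\alpha_{K+1}=\alpha_{K+2}$. We do not distinguish null recurrence from transience. Finally, Lemma 1 relies on memoryless attempts, so uniform contention windows require other arguments.

## References

[1] R. Combes, F. Mathieu and T. Bonald. Exponential backoff: meta-stability and implicit admission control. arXiv:2609.37073, 2026.

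[2] L. Barletta and F. Borgonovo. Stability and instability conditions for slotted Aloha with exponential backoff. arXiv:1702.00991, 2017.

[3] G. Bianchi. Performance analysis of the IEEE 802.11 distributed coordination function. *IEEE J. Sel. Areas Commun.* 18(3), 2000.

[4] A. Kumar, E. Altman, D. Miorandi and M. Goyal. New insights from a fixed point analysis of single cell IEEE 802.11 WLANs. *IEEE INFOCOM*, 2005.

[5] V. Ramaiyan, A. Kumar and E. Altman. Fixed point analysis of single cell IEEE 802.11e WLANs: uniqueness, multistability and throughput differentiation. *ACM SIGMETRICS*, 2005.

[6] J.-W. Cho and Y. Jiang. Fundamentals of the backoff process in 802.11: dichotomy of the aggregation. arXiv:0904.4155, 2009.

[7] J. Håstad, T. Leighton and B. Rogoff. Analysis of backoff protocols for multiple access channels. *SIAM J. Comput.* 25(4), 1996.

[8] J. Hofbauer. A general cooperation theorem for hypercycles. *Monatsh. Math.* 91, 1981.

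[9] S. J. Schreiber, M. Benaïm and K. A. S. Atchadé. Persistence in fluctuating environments. arXiv:1005.2580, 2010.

[10] M. Benaïm and S. J. Schreiber. Persistence and extinction for stochastic ecological models with internal and external variables. arXiv:1808.07888, 2018.

[11] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press, 1980.

[12] J. W. Pitman. Uniform rates of convergence for Markov chain transition probabilities. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 29, 1974.
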